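# High-accuracy Held–Karp bounds in $n^{7/3+o(1)}$ real arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for the Held–Karp relaxation of the traveling salesman problem and its Lagrangean dual. For $n$ cities with arbitrary, possibly asymmetric, costs in $[0,1]$, it reaches additive error $\varepsilon\ge 2^{-n}$ in $n^{7/3+o(1)}\log^{O(1)}(1/\varepsilon)$ operations. The best published high-accuracy bound that we know of is cubic. The algorithm rests on two general results. Up to polylogarithmic factors, a bounded linear program with $d$ rows and $N$ sparse columns is solved to high accuracy in $\sqrt d\,(N+d^{5/3})$ operations, and a dense transportation problem on $d$ nodes with $O(d)$ sparse, bounded side variables is solved in $d^{7/3}$ operations. All bounds count exact operations on real numbers at unit cost. They are not bounds on bit complexity.

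*Key words:* Lagrangean relaxation, Held–Karp bound, sparse linear programming, column generation.

## 1. Introduction

The lower bound of Held and Karp [16] for the traveling salesman problem (TSP) is the classical example of Lagrangean relaxation. Bertsimas and Orlin [4] observed that a cutting plane method should be applied to the $n$ multipliers rather than to the $n^2$ edge variables. This gave $O(n^{3.38}L)$ arithmetic operations for input size $L$. With the later cutting plane methods [17, 24], their technique takes $n^3$ operations up to logarithmic factors.

The technique cannot go much further as it stands, since it solves about $n$ spanning tree problems at a cost of $n^2$ each. Passing to a compact linear program does not help either, because every extended formulation of the spanning tree polytope has nearly cubic size [29]. Nearly linear algorithms exist for symmetric metric costs [8, 20], but their running time is polynomial in $1/\varepsilon$.

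In this paper we compute the bound, a feasible solution and the multipliers, all within $\varepsilon$, in $n^{7/3+o(1)}\log^{O(1)}(1/\varepsilon)$ operations (Theorem 3). The exponent is below $5/2$, which is what an interior point method with $\sqrt n$ iterations would pay just to read the cost matrix, or to apply a dense inverse, once per iteration. We avoid both expenses. In what follows $\tilde O$ hides polylogarithmic factors in the dimensions, the size of the data and $1/\varepsilon$.

- For bounded linear programs with $d$ rows and $N$ columns of $O(\log d)$ nonzeros each, we improve the bound $\tilde O(\sqrt d\,(N+d^2))$ of Lee and Sidford [23] to $\tilde O(\sqrt d\,(N+d^{5/3}))$ (Theorem 1). For $N=O(d)$ this is $\tilde O(d^{13/6})$, whereas the algorithm of Cohen, Lee and Song [10] needs the time of a matrix multiplication.
- A transportation problem on $d$ nodes with $O(d)$ sparse, bounded side variables can be solved by pricing its edges only $\tilde O(d^{1/6})$ times, with master problems of $\tilde O(d^{5/3})$ columns. The total is $\tilde O(d^{7/3})$ operations (Theorem 2).

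Two restrictions apply. First, the algorithms are randomized and use exact real arithmetic at unit cost. Theorem 1 uses Krylov matrices, which are badly conditioned, so we claim no improvement in bit complexity. Second, we have not optimized the power of $\log(1/\varepsilon)$. The improvement therefore covers every $\varepsilon=n^{-O(1)}$, but not the exponentially small errors that may be needed to find the exact value.

Several ingredients come from earlier work. The representation of a sparse inverse is due to Eberly et al. [12]. It was used for linear systems by Peng and Vempala [26] and, with low-rank updates, for $p$-norm regression in [15]. Lazy updates go back to Karmarkar and Vaidya [28]; we use the sampling scheme of [23] on a binary schedule as in [25]. Sampled working sets originate with Clarkson [9], and expanders were used to speed up dense transportation problems in [5]. Stepping from a feasible point toward the optimum of a relaxation is the in-out method [1]. Our treatment of subtour constraints uses random trees as in [7, 18] and a flow network similar to one in [30]. To our knowledge, the three theorems and the potential argument of Sections 2.3–2.5 are new.

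Section 2 develops the two general techniques. Section 3 applies them to the TSP and to network flow problems, and Section 4 lists what remains open.

## 2. Development of the techniques

An operation is an arithmetic operation, a comparison, a square root, exponential or logarithm, or the drawing of a uniform or Gaussian number. We write $a^+=\max(a,0)$ and assume that $d$ exceeds a large constant. "With high probability" means that the failure probability is at most any prescribed inverse polynomial.

Of fast matrix multiplication we need only the exponent $5/2$ [11]. Thus an $a\times b$ matrix is multiplied by a $b\times c$ matrix in $O(abc/\sqrt{\min(a,b,c)})$ operations.

### 2.1. Repeated solution of a sparse linear system

We use the following result of [21] and [12]. The inverse of a nonsingular block Hankel matrix with $k\times k$ blocks of order $s$ can be written as $T_1T_2-T_3T_4$, where the $T_i$ are block triangular Toeplitz or Hankel matrices. These can be computed in $\tilde O(ks^{5/2})$ operations.

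**Lemma 1.** *Let $S$ be a positive definite $d\times d$ matrix that can be applied to a vector in $\tilde O(d)$ operations. After $\tilde O(d^2)$ operations of preprocessing, $S^{-1}Z$ can be computed for any $Z$ with $r=\tilde O(d^{2/3})$ columns in $\tilde O(d^{5/3}\sqrt r)$ operations.*

**Proof** (following [12]). Pad $S$ so that $d=ks$ with $s=k^2$. Let $J$ consist of $k$ copies of $I_s$, stacked vertically. Put
$$\Omega=\mathrm{diag}(\delta_1I_s,\dots,\delta_kI_s),\qquad \bar S=\Omega S\Omega,\qquad K=[J,\bar SJ,\dots,\bar S^{k-1}J].$$

The determinant of $K$ is a nonzero polynomial in $\delta$, by induction on the number of blocks. Indeed, for $\delta_k=0$ it equals $\pm\det\bar S'\det K'$, where primes refer to the first $k-1$ blocks. So $K$ is almost surely nonsingular when the $\delta_i$ are uniform in $[1,2]$.

Now $\bar S^{-1}=KH^{-1}K^T$, where $H=K^T\bar SK$ is block Hankel with blocks $J^T\bar S^{i+j+1}J$. These blocks cost $\tilde O(ksd)=\tilde O(d^2)$. The representation of $H^{-1}$ costs $\tilde O(ks^{5/2})=\tilde O(d^2)$.

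Applying $K$ (by Horner's rule) or $K^T$ to $r$ vectors costs $\tilde O(kdr)$. Applying $H^{-1}$ by the fast Fourier transform costs $\tilde O(ks^2\sqrt r)$. Both are $\tilde O(d^{5/3}\sqrt r)$. □

### 2.2. Linear programs with sparse columns

Let $A$ be a $d\times N$ matrix whose columns $a_j$ have $O(\log d)$ nonzeros each. Consider the problem and Lagrangean dual
$$(\mathrm P_1)\quad \min_{0\le x\le u}\ P(x)=cx+R\|Ax-b\|_1,$$
$$(\mathrm D_1)\quad \max_{\|y\|_\infty\le R}\ L(y)=by-\sum_ju_j(a_jy-c_j)^+ .$$
All data, including $R$, are at most $U$ in absolute value. We delete zero columns and columns with $u_j\le\varepsilon/\mathrm{poly}(dNU)$.

For a positive diagonal matrix $D$, let $\sigma_j(D)=D_j\,a_j^T(ADA^T)^{-1}a_j$ be the leverage scores. We use the interior point method of Lee and Sidford in the following form ([22]; see [23, Definition 4 and Section 7.1]).

**Proposition A.** *Consider $\min\{cx:Ax=b,\ 0\le x\le u\}$, with $A$ of full row rank and a given feasible $x^0$. Let $U$ bound the data and the reciprocals of $x^0_j$ and $u_j-x_j^0$. With at least constant probability, the method finds $x\in[0,u]$ with $\|Ax-b\|_1\le\varepsilon$ and cost at most the optimum plus $\varepsilon$.*

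*It runs for $\tilde O(\sqrt d)$ rounds. Round $k$ specifies a positive diagonal matrix $D_k$ and uses $\tilde O(\mathrm{nnz}(A))$ operations. It also asks for the solution of $\tilde O(1)$ systems with matrices $ADA^T$, where $D$ is within a polylogarithmic factor of $D_k$. Relative error $2^{-\tilde O(1)}$ in the energy norm suffices. The entries of $\log D_1$ are $\tilde O(1)$ in absolute value, and $\delta=\log D_k-\log D_{k-1}$ satisfies*
$$\|\delta\|_\infty\le 0.1,\qquad \sum_j\sigma_j(D_k)\,\delta_j^2\le 0.01. \tag{1}$$

We also use two standard facts [23, Lemmas 5 and 6]. Leverage scores can be estimated within a factor $e^{\pm\mu}$ from $\tilde O(\mu^{-2})$ systems. Keeping each column independently with probability $p_j=\min(1,\tilde O(\sigma_j))$, for a sufficiently large logarithmic factor, and weighting it by $1/p_j$ approximates $ADA^T$ spectrally within a constant factor.

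To apply Proposition A to $(\mathrm P_1)$, append the columns of $I$ and $-I$, with cost $R$ and large upper bounds. Then $x=u/2$ extends to an interior point. It remains to solve the linear systems quickly.

**Lemma 2** (cf. [23, Section 4]). *Let $k'<k$ and $0<\mu\le1$. Let $I_\mu$ be the set of $j$ for which $\log D_j$ or $\log\sigma_j$ differs by at least $\mu/2$ between rounds $k'$ and $k$. Then*
$$\sum_{j\in I_\mu}\big(\sigma_j(D_{k'})+\sigma_j(D_k)\big)=O\big((k-k')^2/\mu^2\big).$$

**Proof.** Interpolate $\log D$ linearly between rounds, with derivative $\delta$. Let $\Pi=D^{1/2}A^T(ADA^T)^{-1}AD^{1/2}$. Then
$$(\log\sigma_j)'=\delta_j-\sigma_j^{-1}\sum_i\Pi_{ij}^2\delta_i,\qquad \sum_i\Pi_{ij}^2=\sigma_j .$$
The Cauchy–Schwarz inequality and (1) give $\sum_j\sigma_j\big((\log\sigma_j)'\big)^2=O(1)$ at all times. By Minkowski's inequality, the numbers
$$l_j=\int_{k'}^k\sqrt{\sigma_j}\,\big(|\delta_j|+|(\log\sigma_j)'|\big)$$
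satisfy $\|l\|_2=O(k-k')$.

Let $j\in I_\mu$, and follow the path from either end until the integral of $|\delta_j|+|(\log\sigma_j)'|$ reaches $\mu/2$. On this stretch $\sigma_j$ stays within a factor $e^{\mu/2}$ of its value at that end. Hence $l_j^2=\Omega(\mu^2\sigma_j)$ for both end values. □

*The preconditioner.* Divide the rounds into epochs of $T$ rounds, where $T$ is a power of two of order $d^{1/3}$. Number the rounds of an epoch $0,\dots,T-1$. The parent of round $k>0$ is $k'=k-2^i$, where $2^i$ is the largest power of two dividing $k$. Put $\mu=1/\log_2(2T)$.

In each round we compute estimates $\hat\sigma_j$ within a factor $e^{\pm\mu/4}$, using the preconditioner of the preceding round. Each column stores a pair $(\bar D_j,\bar\sigma_j)$.

- In round $0$ the pair is $(D_j,\hat\sigma_j)$.
- In round $k>0$ the pair is copied from the parent round if neither $\log D_j$ nor $\log\hat\sigma_j$ differs by more than $\mu$ from its value there. Otherwise it is reset to $(D_j,\hat\sigma_j)$.

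A chain of parents has length at most $\log_2T$, so the stored pairs are correct within a constant factor. Let $p_j$ be the sampling probability computed from $\bar\sigma_j$. Draw uniform numbers $\chi_j\in[0,1]$ once, and put
$$S_k=\sum_{j:\ \chi_j\le p_j}(\bar D_j/p_j)\,a_ja_j^T .$$

Suppose for the moment that the stored pairs are independent of $\chi$. Then, with high probability, $S_k$ has $\tilde O(d)$ terms and approximates $AD_kA^T$ within a constant factor. By Lemma 2 and the Chernoff bound, $S_k=S_{k'}+VCV^T$, where $C$ is diagonal and nonsingular and $V$ has $\tilde O(4^i)=\tilde O(d^{2/3})$ columns.

We represent $S_0^{-1}$ by Lemma 1 and the later inverses by
$$S_k^{-1}=S_{k'}^{-1}-Y(C^{-1}+V^TY)^{-1}Y^T,\qquad Y=S_{k'}^{-1}V.$$
Each inverse is thus $S_0^{-1}$ plus $O(\log d)$ stored terms of rank $\tilde O(d^{2/3})$. It can be applied to $r=\tilde O(d^{2/3})$ vectors in $\tilde O(d^{5/3}\sqrt r)$ operations.

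In particular, the new term of round $k$ costs $\tilde O(d^{5/3}2^i)$, and each value of $i$ occurs at most once in $2^i$ rounds. Lemma 1 costs $\tilde O(d^2)$ per epoch. The average cost of a round is therefore $\tilde O(N+d^{5/3})$.

To start the very first epoch, scale the weights of the original columns down by $2^{\tilde O(1)}$, so that the appended identity columns dominate. Then double these weights repeatedly, each time estimating the scores, drawing a fresh sample and applying Lemma 1.

*Independence.* We justify the supposition as in [23, Section 5]. Let $H=ADA^T$, and suppose that the system $Hz=f$ is to be solved. A fixed number $\tilde O(1)$ of preconditioned Richardson steps defines a symmetric operator $Q$ with $(1-\zeta)H^{-1}\preceq Q\preceq(1+\zeta)H^{-1}$. We return
$$Qf+\eta\,(f^TQf)^{1/2}\,QAD^{1/2}\xi ,$$
where $\xi$ is a fresh standard Gaussian vector.

The law of this answer is within $O(\zeta/\eta+\zeta\sqrt d)$, in total variation, of the Gaussian law with mean $H^{-1}f$ and covariance $\eta^2(f^TH^{-1}f)H^{-1}$. Choose $\eta$ small enough for the required accuracy and $\zeta$ much smaller, both of the form $2^{-\tilde O(1)}$.

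In the ideal process that draws every answer from the latter law, the stored pairs are independent of $\chi$. So the properties of the $S_k$ hold there with high probability. As long as they hold, the actual process can be coupled to agree with the ideal one, except with negligible probability. Hence $(\mathrm P_1)$ is solved in $\tilde O(\sqrt d\,(N+d^{5/3}))$ operations.

*The multipliers.* We obtain $y$ by smoothing. For a new parameter $\eta>0$, let
$$\rho(r)=\max_{|y|\le R}(ry-\eta y^2/2)=\min_{|r_0|\le\eta R}\big(R|r-r_0|+r_0^2/2\eta\big),$$
and put $P_\eta(x)=cx+\sum_i\rho((b-Ax)_i)$.

We express the square by repeated folding, in the manner of [3]. Put $B_k=2^{-k}\eta R$. For each row, introduce variables $p_k,q_k\in[0,B_k]$ for $0\le k\le m$, and write $r_k=p_k-q_k$ and $t_k=p_k+q_k$. Add $r_0$ to the left side of the row. For $k<m$, add the row $r_{k+1}=t_k-B_{k+1}$ and the cost
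$$\big[t_k^2-(t_k-B_{k+1})^2\big]/2\eta,$$
which is affine in $t_k$.

A residual $e$ in a new row changes the square $(t_k-B_{k+1})^2/2\eta$ from $r_{k+1}^2/2\eta$ by at most $R|e|$, which is its penalty. Since $t_k\ge|r_k|$, the new costs and penalties telescope to at least $(r_0^2-B_m^2)/2\eta$. They are at most $r_0^2/2\eta$ when we take $p_kq_k=0$ and satisfy the new rows. So, with $m=\tilde O(1)$, we can minimize $P_\eta$ within any $\varepsilon'=2^{-\tilde O(1)}$ by solving a problem of the form $(\mathrm P_1)$.

Let $x$ be the result, and put $y_i=\rho'((b-Ax)_i)$. Then $\nabla P_\eta(x)=c-A^Ty$. Let
$$G=\max_{0\le x'\le u}\nabla P_\eta(x)(x-x').$$
The second derivative of $P_\eta$ along a segment of the box, parametrized by $[0,1]$, is at most $C_0=\mathrm{poly}(dNU)/\eta$. Hence $G\le2\varepsilon'+\sqrt{2C_0\varepsilon'}$, and
$$L(y)=cx+y(b-Ax)-G\ \ge\ P(x)-d\eta R^2/2-G.$$
We choose first $\eta$ and then $\varepsilon'$ so that the gap is at most $\varepsilon$. The gap can be checked, so repetition makes the failure probability small. We have proved:

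**Theorem 1.** *If every column of $A$ has $O(\log d)$ nonzeros, feasible points $x$ of $(\mathrm P_1)$ and $y$ of $(\mathrm D_1)$ with $P(x)-L(y)\le\varepsilon$ can be found with high probability in $\tilde O(\sqrt d\,(N+d^{5/3}))$ real arithmetic operations.* □

**Remark.** If $Ax=b$, $0\le x\le u$ is feasible, take $R=\mathrm{poly}(NU)/\varepsilon$. Then $x$ has residual at most $\varepsilon$ and cost at most the optimum plus $\varepsilon$.

### 2.3. Transportation problems with side variables

Let $M$ be the node-edge incidence matrix of a simple bipartite graph with $d$ nodes and edge set $E$. Isolated nodes are allowed. Let $B$ have $d$ rows and $O(d)$ columns, with $O(\log d)$ nonzeros per column. Consider
$$(\mathrm P_2)\quad z_2=\min\{cx+gw:\ Mx+Bw=b,\ x\ge0,\ 0\le w\le U\}.$$
We assume that $(\mathrm P_2)$ is feasible and that its data are at most $U\ge1$ in absolute value. There may be about $d^2$ edges, so Theorem 1 alone gives only $\tilde O(d^{5/2})$.

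For $E'\subseteq E$, let $z(E')$ be the minimum of $cx+gw+R\|Mx+Bw-b\|_1$ over $x\ge0$ supported on $E'$ and $0\le w\le U$. We have $\|x\|_1\le\|Mx+Bw-b\|_1+\mathrm{poly}(dU)$. So for a suitable $R=\mathrm{poly}(dU)/\varepsilon$ with $R\ge2U$, this problem has a polynomially bounded optimal solution, and every point of value at most $z_2+1$ has residual at most $\varepsilon$.

For an edge $e=uv$ put $s_e(y)=c_e-y_u-y_v$, and let
$$F(y)=-by+U\sum_j\big((B^Ty)_j-g_j\big)^+ .$$
By duality,
$$z(E')=\max\{-F(y):\ \|y\|_\infty\le R,\ s_e(y)\ge0\text{ for }e\in E'\}. \tag{2}$$
We call $y$ *feasible* if it satisfies these constraints for $E'=E$. The point $y^\circ=-R\mathbf 1$ maximizes all slacks at once, and its slacks are at least $1$.

We now fix the parameters. Let $\lambda=\lceil\ln4d\rceil$, and let $\ell\ge\lambda$ be the polylogarithmic integer of Lemma 4 below. With $C$ a large constant, put
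$$\Delta=\lceil d^{2/3}\rceil,\qquad W_0=\frac{\Delta}{\ell^8},\qquad \gamma=\frac1{300\ell^2},\qquad \beta=Cd\ln d,\qquad p=\frac{\beta}{\Delta W_0}.$$
Let $\zeta=(\varepsilon/dU)^C$, and let $\Theta$ be the set of powers of two in $[\zeta,6R)$. The algorithm will keep every slack in $[\zeta,3R]$.

Draw a set $E_0$ once, including each edge independently with probability $p=\tilde O(d^{-1/3})$. The iterates will depend on $E_0$, so we need a uniform sampling estimate.

**Lemma 3.** *With high probability, every set of the form*
$$X=\{uv\in E:\ t_1<s_{uv}(y)\le t_2,\ |h_u+h_v|\ge t_3,\ \{u,v\}\cap S\ne\emptyset\},$$
*with $y,h\in\mathbb R^d$, real $t_i$ and a node set $S$, satisfies*
$$|X|\le(2/p)\,|X\cap E_0|+2\Delta W_0,\qquad |X\cap E_0|\le2p|X|+\beta. \tag{3}$$

**Proof.** The set is determined by $S$ and the signs of $4|E|$ affine functions of $2d+3$ variables. So there are $2^{O(d\log d)}$ such sets. By the Chernoff bound, each inequality fails for a given set with probability at most $e^{-\beta}$. □

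In particular $|E_0|=\tilde O(d^{5/3})$.

Our potential is a piecewise linear soft minimum of the sampled slacks, taken at every node and every scale. Put
$$\psi(a)=\sum_{i=0}^{(\lambda+2)/\gamma}\gamma e^{-i\gamma}(i\gamma-a)^+ .$$
For $a\ge0$, the value and both one-sided slopes of $\psi$ are at most $2e^{-a}$ in absolute value. For $0\le a\le\lambda+1$, the right slope is at least $e^{-a-1}$ in absolute value.

Introduce variables $\tau_{v\theta}\in[0,\lambda]$ for each node $v$ and each $\theta\in\Theta$. Define
$$a_{v\theta e}=\frac{s_e(y)}{\theta}+\tau_{v\theta},\qquad \Phi(y,\tau)=\sum_{v,\theta}\Big[\tau_{v\theta}+\sum_{e\in E_0,\ e\ni v}\psi(a_{v\theta e})\Big].$$
The function $\Phi$ is convex and nonnegative. If the slacks on $E_0$ are nonnegative, then
$$\Phi(y,\lambda\mathbf 1)\le\nu:=d\,|\Theta|\,(\lambda+1)=\tilde O(d). \tag{4}$$

Suppose that $y$ is feasible and that $\tau$ minimizes $\Phi(y,\cdot)$. Such a $\tau$ is found by sorting. Since $2de^{-\lambda}\le1/2$, we have $\tau_{v\theta}<\lambda$. The one-sided optimality conditions then give two properties.

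**(a)** At most $e^{\tau_{v\theta}+2}$ sampled edges at $v$ have $s_e\le\theta$.

**(b)** If $\tau_{v\theta}>0$, then $\sum e^{-a_{v\theta e}}\ge1/4$, where the sum is over the sampled edges at $v$ with $a_{v\theta e}\le\lambda$.

For (b), the sum over all sampled edges at $v$ is at least $1/2$, and the omitted terms add up to at most $de^{-\lambda}\le1/4$.

### 2.4. Choosing the working set

A step $h$ in $y$ lowers the slack of $e=uv$ by $h_e=h_u+h_v$. We want a small set of constraints such that any step which respects them, but exhausts some other slack, must meet substantial curvature of $\Phi$. The main tool is a consequence of expander decomposition.

**Lemma 4.** *There is an integer $\ell=\log^{O(1)}d$ with the following property. The edges of a loopless multigraph with $m\le d^2$ edges can be partitioned into groups, with high probability and in $\tilde O(m)$ operations, so that:*

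1. *Each node meets at most $\ell$ groups.*
2. *Let $H$ be any function on the nodes, let $\delta>0$, and suppose that at most $f$ edges $uv$ have $|H_u-H_v|>\delta$. Then each group $X$ has a value $m_X$ such that at most $\ell f$ pairs (edge $e$ of a group $X$, end $v$ of $e$) have $|H_v-m_X|>\ell\delta$.*

**Proof.** Saranurak and Wang [27] partition the nodes in nearly linear time so that each part induces a graph of conductance at least $\varphi=1/\log^{O(1)}d$, and at least half the edges lie within parts. Take the induced edge sets as groups and repeat on the remaining edges. There are $O(\log d)$ repetitions, which gives (1).

Let a group $X$ contain $f_X$ of the $f$ edges. Let $m_X$ be a degree-weighted median of $H$ on $X$. Write $V_i$ for the total degree in $X$ of the nodes with $H>m_X+i\delta$. All but $f_X$ of the edges leaving the set counted by $V_{i+1}$ end in the set counted by $V_i$. Hence $V_i\ge(1+\varphi)V_{i+1}-f_X$.

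It follows that $V_i<f_X/\varphi+1$ for some $i=O(\varphi^{-1}\log d)$. Since $V_i$ is an integer, $V_i\le2f_X/\varphi$. The lower tail is symmetric. □

Let $W(h)$ be the sum of $e^{-a_{v\theta e}}$ over all triples $(v,\theta,e)$ with
$$e\in E_0,\qquad e\ni v,\qquad a_{v\theta e}\le\lambda+1,\qquad |h_e|\ge3\gamma\theta .$$

**Lemma 5.** *Assume (3). Let all slacks of $y$ lie in $[\zeta,3R]$, and let $\tau$ minimize $\Phi(y,\cdot)$. In $\tilde O(d^2)$ operations we can construct, with high probability, a set $E'$ of $\tilde O(d\Delta)$ edges with the following property. If $h_e\le2\gamma s_e$ for all $e\in E'$, and $h_{e^*}\ge s_{e^*}$ for some $e^*\in E$, then $W(h)\ge W_0$.*

**Proof.** We treat each $\theta\in\Theta$ separately and write $\tau_v=\tau_{v\theta}$. Define the *level* of $v$ as $\lfloor\tau_v\rfloor$, and put $D_i=\lceil e^i/p\rceil$. Let $C_i$ be the set of edges with $\theta/2<s_e\le\theta$ whose lower end level is $i$. By (a) and (3),
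$$|C_i|=O(dD_i+d\Delta).$$
If $D_i<\Delta$, we put all of $C_i$ into $E'$. Now fix $i$ with $D:=D_i\ge\Delta$. Then $i\ge1$, so (b) applies to every node of level at least $i$.

*Step 1: one star at each node.* Let $v$ have level $j\ge i$. Group the edges in (b) by $q=\lceil s_e/\theta\rceil$, which lies between $1$ and $\lambda-j$. For some $q$, at least $e^{j+q}/12\lambda$ sampled edges at $v$ have $s_e\le q\theta$. Call $(j,q)$ the *type* of $v$.

Call $v$ *exceptional* if fewer than $e^{j+q}/48\lambda p$ edges of $E$ at $v$ have $s_e\le q\theta$. Suppose that one side of the graph has $n'$ exceptional nodes of a given type. The second inequality of (3) gives $n'e^{j+q}\le24\lambda\beta$. By (a) and the first inequality, these nodes meet $O(\lambda\Delta W_0)$ edges of $C_i$. Move all edges of $C_i$ at exceptional nodes into $E'$.

Every other node of level at least $i$ receives its *own star*, consisting of $\lceil e^{j+q}/48\lambda p\rceil$ of its edges with $s_e\le q\theta$.

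*Step 2: attaching the edges.* At each node, divide the remaining edges of $C_i$ into further stars of exactly $D$ edges, and a remainder of fewer than $D$ edges. An edge of such a further star is *attached* to that star. The remainder is attached to the node's own star. Thus each edge is attached to one star at each end, and each star has at most $D$ attached edges. There are $O(d)$ stars.

Sort the own stars into families by side and type, and the further stars by side. There are $O(\lambda^2)$ families. Within a family the stars are edge-disjoint and have a common size $Q\ge D/48\lambda$.

*Step 3: clusters.* Apply Lemma 4 to each family, giving every star a separate copy of its center. Assign each star to the group that contains most of its edges, and so at least $Q/\ell$ of them. The stars assigned to one group form a *cluster*.

Such a group has at least $Q/\ell$ distinct leaves, and each leaf meets at most $\ell$ groups. So a family has at most $\ell^2d/Q$ clusters, and there are at most $\ell^6d/D$ clusters in all.

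*Step 4: the working set.* Form a multigraph on the clusters, in which each remaining edge of $C_i$ joins the clusters of the two stars to which it is attached. Apply Lemma 4 again. Call an edge *thin* if one of its end clusters has fewer than $D\Delta$ edges in the group of that edge. There are at most $\ell^7d\Delta$ thin edges, and we put them into $E'$. For each star we also put $\Delta$ of its attached edges that are not thin into $E'$, or all of them if there are fewer.

This completes the construction. There are $\tilde O(1)$ pairs $(\theta,i)$, so the bounds on size and time hold.

*Step 5: verification.* Let $h$ and $e^*$ be as in the statement, and suppose that $W(h)<W_0$. Since $e^*\notin E'$, it is a remaining edge of $C_i$, and not thin, for some $\theta$ and $i$ with $D=D_i\ge\Delta$.

Put $H=h$ on the first side of the graph and $H=-h$ on the second. Then $h_{uv}=H_u-H_v$ when $u$ is on the first side. Call an edge *moved* if $|h_e|\ge3\gamma\theta$.

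Let $j\ge i$ and $1\le q\le\lambda-j$. A sampled moved edge with $s_e\le q\theta$ and an end of level $j$ contributes at least $e^{-j-q-1}$ to $W(h)$. By (3), $E$ has at most $8D_{j+q}W_0$ moved edges with $s_e\le q\theta$ and an end of level $j$. Therefore $C_i$ has at most $24DW_0$ moved edges, and a family with star size $Q$ has $O(\lambda QW_0)$.

The first application of Lemma 4 gives each cluster a value $m$. Call a star *deviant* if $H$ at its center differs from the value of its cluster by more than $3\ell\gamma\theta$. A deviant star accounts for at least $Q/\ell$ of the pairs counted in Lemma 4. Summing over the families, there are at most $\ell^6W_0<\Delta$ deviant stars.

In the multigraph on the clusters, $m$ changes by at most $9\ell\gamma\theta$ along an edge, unless the edge is moved or attached to a deviant star. There are at most $2D\ell^6W_0$ such edges. In the second application of Lemma 4, at most $2D\ell^7W_0<D\Delta$ pairs are therefore counted. So both end clusters of an edge that is not thin lie within $9\ell^2\gamma\theta$ of the value of its group. Hence
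$$m\text{ changes by at most }18\ell^2\gamma\theta\text{ along every edge that is not thin.} \tag{5}$$

Write $e^*=uv$, with $u$ on the first side. The star to which $e^*$ is attached at $u$ has $\Delta$ attached edges that lie in $E'$ and are not thin. They lead to distinct stars. So one of them, $uv'$, is attached at $v'$ to a star that is not deviant. In the same way we find an edge $u'v\in E'$ that is not thin and is attached at $u'$ to a star that is not deviant.

Applying (5) to $uv'$, $uv$ and $u'v$ gives
$$|H_{v'}-H_{u'}|\le(54\ell^2+6\ell)\gamma\theta\le\theta/5.$$
On the other hand,
$$H_{v'}-H_{u'}=h_{uv}-h_{uv'}-h_{u'v}\ge\theta/2-4\gamma\theta>\theta/4,$$
a contradiction. □

### 2.5. Following the potential

Let $\bar F=\mathrm{poly}(dU/\varepsilon)$, with $\bar F\ge1$, bound $|F|$ on the box, and put $\Psi_t=tF+\Phi$. We follow the minimizers of $\Psi_t$ over feasible $y$ and $\tau$ in its box.

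Start with $t_0=1/\bar F$, $y=y^\circ$ and the minimizing $\tau$. Since $y^\circ$ minimizes $\Phi$, this point is within $2$ of the minimum of $\Psi_{t_0}$. Put $\kappa=\sqrt{\Delta/d}$. A round consists of the following steps.

*Step 1.* Construct $E'$ by Lemma 5.

*Step 2.* Using Theorem 1, minimize
$$\Psi_t(y',\tau')+\Lambda\sum_{e\in E'}(-s_e(y'))^+,\qquad \Lambda=(2t\bar F+\nu+1)/\zeta,$$
over the boxes, within additive error $1$. Let $(y',\tau')$ be the solution and $\omega$ its value.

*Step 3.* If $\Psi_t(y,\tau)\le\omega-1+\Delta$, the current *stage* ends. Stop if $t\ge2(\nu+\Delta)/\varepsilon$. Otherwise multiply $t$ by $1+\kappa$ and start a new round.

*Step 4.* If the stage has not ended, move $(y,\tau)$ toward $(y',\tau')$ by the largest fraction $\alpha\le\gamma/\lambda$ that keeps $y$ feasible. Then replace $y$ by $(1-\zeta)y+\zeta y^\circ$, and minimize over $\tau$.

After its variables are shifted and scaled, the problem in Step 2 has the form $(\mathrm D_1)$, with $\tilde O(d)$ variables and $\tilde O(d^{5/3})$ sparse terms. A round therefore costs $\tilde O(d^{13/6})$.

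**Lemma 6.** *Step 4 lowers $\Psi_t$ by at least $\Delta/\log^{O(1)}d$.*

**Proof.** The stage has not ended, so $\Psi_t(y',\tau')\le\omega<\Psi_t(y,\tau)-\Delta+1$. If $\alpha=\gamma/\lambda$, convexity gives a decrease of at least $(\Delta-1)\gamma/\lambda$.

Otherwise some slack reaches zero. By (4) and the choice of $\Lambda$, we have $s_e(y')\ge-\zeta\ge-s_e(y)$ on $E'$. So $h=\alpha(y'-y)$ satisfies the hypotheses of Lemma 5, and $W(h)\ge W_0$.

Each $\tau_{v\theta}$ changes by at most $\gamma$. Hence, for each triple counted in $W(h)$, the argument $a=a_{v\theta e}$ changes by at least $2\gamma$ and remains nonnegative. It therefore reaches a breakpoint $i\gamma$ of $\psi$ at a distance between $\gamma$ and $2\gamma$ from its starting value.

Consider the corresponding term $\gamma e^{-i\gamma}(i\gamma-a)^+$ on the segment from $(y,\tau)$ to $(y',\tau')$. At the fraction $\alpha$ it lies below its chord by
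$$(1-\alpha)\,\gamma e^{-i\gamma}\,|i\gamma-a|\ \ge\ \gamma^2e^{-a}/2 .$$
All other terms of $\Psi_t$ are convex, and the chord of $\Psi_t$ is decreasing. So $\Psi_t$ falls by at least $\gamma^2W_0/2$.

Finally, mixing with $y^\circ$ restores $s_e\ge\zeta$, does not increase $\Phi$, and raises $tF$ by at most $2t\bar F\zeta\le1$. □

We now count the rounds. There are $I=\tilde O(1/\kappa)$ stages. Let stage $i$ have parameter $t_i$ and end at $\xi_i=(y_i,\tau_i)$. Since Step 2 solves a relaxation, $\xi_i$ is within $\Delta$ of the minimum of $\Psi_{t_i}$. Let $f_i$ be the excess of $F(y_i)$ over the minimum of $F$ on the feasible set. By (4),
$$0\le t_if_i\le\nu+\Delta .$$

The decrease achieved during stage $i+1$ is
$$\Psi_{t_{i+1}}(\xi_i)-\Psi_{t_{i+1}}(\xi_{i+1})\le\Delta+\kappa t_i(f_i-f_{i+1}).$$
Summation by parts bounds the total decrease over all stages by
$$2+I\Delta+\kappa(\nu+\Delta)(1+\kappa I)=\tilde O(\sqrt{d\Delta}).$$
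By Lemma 6 there are $\tilde O(\sqrt{d/\Delta})=\tilde O(d^{1/6})$ rounds.

At termination, the optimum in Step 2 is at least $tF(y)-\Delta$. Let $y''$ be any point of the box that satisfies the constraints of $E_0\cup E'$. By (4), $tF(y'')+\nu\ge tF(y)-\Delta$. So (2) gives
$$z(E_0\cup E')\le-F(y)+\varepsilon/2,\qquad -F(y)\le z(E)\le z_2 .$$
One more application of Theorem 1, on the columns $E_0\cup E'$, produces a primal solution. Therefore:

**Theorem 2.** *Under the assumptions of Section 2.3, with high probability and in $\tilde O(d^{7/3})$ real arithmetic operations, we can find $x\ge0$, $w\in[0,U]$ and multipliers $y$ with $s_e(y)\ge0$ for all $e\in E$, such that*
$$\|Mx+Bw-b\|_1\le\varepsilon,\qquad cx+gw-\varepsilon\ \le\ -F(y)\ \le\ z_2 .\qquad\square$$

**Remark.** For such a $y$, every $x'\ge0$ and $w'\in[0,U]$ satisfy
$$cx'+gw'+y(b-Mx'-Bw')\ge-F(y). \tag{6}$$

### 2.6. Summary of the bounds

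Table 1 lists the results, including that of Section 3.1. Polylogarithmic factors are omitted.

**Table 1.** Real arithmetic operations for high accuracy

| Problem | Earlier bound | This paper |
|---|---|---|
| $(\mathrm P_1)$, $d$ rows, $N$ sparse columns | $\sqrt d\,(N+d^2)$ [23] | $\sqrt d\,(N+d^{5/3})$ |
| $(\mathrm P_1)$ with $N=O(d)$ | matrix multiplication time [10] | $d^{13/6}$ |
| $(\mathrm P_2)$, $d$ nodes, dense graph | $d^{5/2}$ [23] | $d^{7/3}$ |
| Held–Karp bound, $n$ cities | $n^3$ [4, 24] | $n^{7/3+o(1)}$ |

## 3. Applications

### 3.1. The Held–Karp bound

Let $V$ be a set of $n$ cities, with $n$ large, and let $c_{uv}\in[0,1]$ be the cost of arc $(u,v)$. Write $z(\delta^+(S))$ and $z(\delta^-(S))$ for the totals of $z$ on the arcs leaving and entering $S$, and $z[S]$ for the total on the arcs inside $S$. The relaxation is
$$(\mathrm{HK})\quad z_{\rm HK}=\min\big\{cz:\ z\ge0,\ \ z(\delta^+(v))=z(\delta^-(v))=1\ \ \forall v,\ \ z(\delta^+(S))\ge1\ \ \forall\,\emptyset\ne S\subsetneq V\big\}.$$
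For symmetric costs its value is the usual Held–Karp bound.

Fix a city $r$. Under the degree equations,
$$z(\delta^+(S))=z(\delta^+(V\setminus S))=|S|-z[S].$$
So the cut constraints can be replaced by $z\in Z$, where
$$Z=\{0\le z\le1:\ z[S]\le|S|-1\text{ for all nonempty }S\subseteq V-r\}.$$
The Lagrangean function is
$$\mathcal L(\pi)=\min_{z\in Z}\Big[cz+\sum_v\pi_v^{\rm out}\big(1-z(\delta^+(v))\big)+\sum_v\pi_v^{\rm in}\big(1-z(\delta^-(v))\big)\Big].$$
A 1-tree with special node $r$, with weight $1/2$ on both directions of each edge, belongs to $Z$. So for symmetric costs, the 1-tree bound with node multipliers $(\pi^{\rm out}+\pi^{\rm in})/2$ is at least $\mathcal L(\pi)$.

Let $2^{-n}\le\varepsilon\le1/2$, and put $\eta=2^{-\lceil\sqrt{\log_2n}\rceil}$. We maintain a feasible point $x$ of (HK), starting from the uniform point $x^\circ=1/(n-1)$. Call a nonempty set $S\subseteq V-r$ *critical* if $x(\delta^+(S))\le1+\eta$.

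**Lemma 7.** *In $n^{2+o(1)}$ operations we can find $k=O(\sqrt{\log n})$ spanning trees on $V-r$ such that, with high probability, every critical set induces a subtree of one of them.*

**Proof.** Give the edge $uv$ weight $(x_{uv}+x_{vu})/2$. The cut of $S$ then has weight $x(\delta^+(S))$, and the minimum cut is $1$. Hence there are $O(n^3)$ critical sets [19].

Compute a graph with $\tilde O(n/\eta^2)$ edges that preserves all cuts within a factor $1\pm\eta$ [2]. Replace each of its edges by two opposite arcs of the same weight. By Edmonds' theorem [13], this digraph has a fractional packing of $r$-arborescences of value at least $1-\eta$. The method of [14] finds a packing of value at least $(1-\eta)^2$ with $\tilde O(n/\eta^4)$ minimum arborescence computations.

Draw an arborescence with probability proportional to its weight in the packing. It enters a critical set at least once, and at most $(1+\eta)^2/(1-\eta)^2\le1+5\eta$ times in expectation. With probability at least $1-5\eta$ it enters exactly once, and then the set induces a subtree.

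Take $k$ independent samples, with $(5\eta)^k\le n^{-C}$. From each, delete $r$ and complete the resulting forest to a tree on $V-r$ arbitrarily. □

*A network for each tree.* Take a centroid decomposition of the tree $T_j$. Each city $t\ne r$ is the centroid of one subtree $U_t$, and each city lies in $O(\log n)$ of these subtrees. For $u\ne v$, let $t_j(u,v)$ be the centroid of the smallest $U_t$ that contains both. It lies on the tree path from $u$ to $v$.

The network $\mathcal N_j$ has a node $(q,t)$ for each $t$ and each $q\in U_t-t$. It also has a sink of capacity $1$ for each tree edge. Let $q'$ be the neighbor of $q$ on the way to $t$. Then $(q,t)$ has an arc to the sink $qq'$, and an arc to $(q',t)$ if $q'\ne t$. So $(q,t)$ reaches exactly the sinks on the path from $q$ to $t$.

*A transportation problem.* A *signature* of a city $q$ is a vector $\sigma$ of length $k$ in which each $\sigma_j$ is either blank or a city $t$ such that $(q,t)$ is a node of $\mathcal N_j$. The city $r$ has only the blank signature. Create nodes $(u,\sigma,\mathrm{out})$ and $(v,\sigma',\mathrm{in})$ for all cities and signatures.

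For $u\ne v$, join two such nodes by an edge of cost $c_{uv}$ in the following cases:

- $r\notin\{u,v\}$, and for every $j$ one of $\sigma_j,\sigma_j'$ equals $t_j(u,v)$ while the other is blank;
- $r\in\{u,v\}$, and both signatures are blank.

The side variables are the total flow at each of these nodes, the arc flows of the networks, and slacks for the sinks. The side rows require that:

- the totals of the out-nodes of each city sum to $1$, and so do those of its in-nodes;
- flow is conserved in each $\mathcal N_j$, where the supply of $(q,t)$ is the sum of the totals of the nodes of city $q$ with $\sigma_j=t$;
- the sink capacities hold.

This is a problem of the form $(\mathrm P_2)$, with $U=n$ and
$$d=n\,(\log n)^{O(k)}=n^{1+o(1)}.$$
Each side column has $O(k)$ nonzeros. A solution *projects* to an arc vector by summing over signatures. The formulation has two properties.

**(i)** *Every $z\in Z$ is the projection of a point that satisfies all bounds and all rows except possibly the degree rows.*

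Fix $j$, and consider any set of arcs inside $V-r$. Their tree paths form a forest, with components $S_1,S_2,\dots$. The total of $z$ on these arcs is at most $\sum_i(|S_i|-1)$, which is the number of edges of the forest. By Hall's theorem, $z$ can be assigned fractionally to tree edges on these paths, with load at most $1$.

This splits $z_{uv}$ between the two sides of $t_j(u,v)$, and each part can be routed in $\mathcal N_j$. The product of the splitting proportions over $j$ distributes $z_{uv}$ among pairs of signatures. All side variables are at most $n$.

**(ii)** *If a point within the bounds has total residual at most $\varepsilon'$, its projection $z'$ satisfies $z'[S]\le|S|-1+\varepsilon'$ whenever $S$ induces a subtree of some $T_j$.*

The arcs inside $S$ supply only nodes $(q,t)$ of $\mathcal N_j$ with $q,t\in S$. Flow can leave this set of nodes only through the $|S|-1$ sinks of the subtree. Adding the corresponding rows gives the claim.

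*One iteration.* Apply Theorem 2 with $\varepsilon'=\varepsilon/n^4$, and let $z'$ be the projection of the result. By (i), $cz'\le z_{\rm HK}+\varepsilon'$. By (i) and (6), the multipliers $\pi$ of the degree rows satisfy
$$\mathcal L(\pi)\ge cz'-\varepsilon'. \tag{7}$$

The degree errors of $z'$ total at most $\varepsilon'$. Correct them along a spanning tree of the bipartite graph of tails and heads. This changes fewer than $2n$ entries, each by at most $\varepsilon'$. Then mix in a fraction $9n\varepsilon'$ of $x^\circ$, and call the result $z$.

We have $x^\circ(\delta^+(S))\ge4/3$ for $2\le|S|\le n-2$, and the other cuts are fixed by the degree equations. So by (ii), $z$ is nonnegative, satisfies the degree equations, and has $z(\delta^+(S))\ge1$ for every critical $S$. Moreover $|cz-cz'|=O(n^2\varepsilon')$.

Replace $x$ by $(1-\alpha)x+\alpha z$, where $\alpha=\eta/(1+\eta)$. The new point is feasible. For a critical set, both $x$ and $z$ satisfy the constraint. For any other set, the cut keeps weight at least $(1-\alpha)(1+\eta)=1$.

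After $O(\eta^{-1}\log(n/\varepsilon))$ iterations, with vectors $z_1,z_2,\dots$, we have
$$z_{\rm HK}\le cx\le\varepsilon/2+\max_icz_i\le z_{\rm HK}+\varepsilon .$$
By (7), the iteration that attains the maximum also supplies multipliers with $\mathcal L(\pi)\ge z_{\rm HK}-\varepsilon$. We conclude:

**Theorem 3.** *For $n$ cities with arbitrary costs in $[0,1]$ and $2^{-n}\le\varepsilon\le1/2$, a feasible solution of* (HK) *of cost at most $z_{\rm HK}+\varepsilon$, and multipliers with $\mathcal L(\pi)\ge z_{\rm HK}-\varepsilon$, can be found with high probability in*
$$n^{7/3+o(1)}\log^{O(1)}(1/\varepsilon)$$
*real arithmetic operations. For symmetric costs, the multipliers give a 1-tree bound of at least $z_{\rm HK}-\varepsilon$.* □

For comparison, the input has $n^2$ entries, and the cutting plane approach uses about $n^3$ operations in its spanning tree computations alone.

### 3.2. Multicommodity flows

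A feasible minimum cost flow problem with $K$ commodities, $n$ nodes, $m$ arcs and finite capacities has $m+Kn$ rows. It has $O(Km)$ columns, each with at most three nonzeros. Theorem 1 finds a flow with total constraint violation at most $\varepsilon$, and cost at most the optimum plus $\varepsilon$, in
$$\tilde O\big(Km\sqrt{m+Kn}+(m+Kn)^{13/6}\big)$$
operations. For fixed $K$ and $m=O(n)$ this is $\tilde O(n^{13/6})$. In that range the algorithms of [6] and [10] take the time of an $n\times n$ matrix multiplication.

### 3.3. Network flows with side constraints

Consider a feasible flow problem with $m$ arcs of finite capacity, and side equations with $q$ nonzeros in total. Replace each variable by a chain of copies, one for each of its nonzeros, linked by equations. The new problem has $O(m+q)$ rows and columns, with at most three nonzeros per column. Theorem 1 solves it, in the sense of Section 3.2, in $\tilde O((m+q)^{13/6})$ operations, however many side equations there are.

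The network structure is not used here. The same transformation solves any feasible linear program with bounded variables and $N$ nonzeros in $\tilde O(N^{13/6})$ operations.

## 4. Concluding remarks

In the exact arithmetic model, the Lagrangean dual of the TSP can be solved to high accuracy with $n^{1/6+o(1)}$ passes over the cost matrix and as many sparse master problems, up to factors polylogarithmic in $1/\varepsilon$.

The ill-conditioned computation enters through Lemma 1. Sections 2.3–2.5 and 3.1 use Theorem 1 only as a subroutine, so any faster or numerically stable solver for $d$ rows and $d^{5/3}$ sparse columns could be substituted for it. We do not know whether the exponent $7/3$ can be reached in bit complexity, or whether the dependence on $\log(1/\varepsilon)$ can be made linear. Our master problems are also solved from scratch. If they could be warm started at no loss, the exponent might fall to $13/6$.
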